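# Threshold Policies for Infinite Horizon Covert Federated Learning Can Lose an Unbounded Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that hides its stochastic gradient trajectory from an eavesdropper must choose in every round between learning and sending a decoy. Jain and Krishnamurthy (2023) pose the repeated version of this problem as an average cost constrained Markov decision process, with a stochastically monotone oracle and a queue of pending updates. They state that the optimal policy is a randomized threshold in the queue length. We show that this infinite horizon statement is false, and that adding thresholds cannot repair it. Our three results hold in light traffic, for suitable learning budgets.

First, suppose that the best oracle state is strictly the cheapest per successful update and strictly the most likely to lead to the best state. Then, on an interval of budgets, no optimal policy is nondecreasing in the queue length. Second, for every $k$ there are four-state instances in which all feasible stationary policies with $k$ monotone pieces exceed the optimal privacy cost by an arbitrarily large factor. Third, for one fixed five-state oracle, every infinite binary sequence beginning with 1 occurs in the unique optimal policy for some decreasing privacy cost.

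## 1 Introduction

### 1.1 Main Results

A learner receives training tasks at random times, and each task needs $M$ successful gradient updates. The updates come from a distributed oracle whose state $y$ follows a Markov chain. A learning query incurs a privacy cost because an eavesdropper sees it. An obfuscating query is free, but delays the $q$ pending updates. The learner minimizes its average privacy cost subject to a budget on these delays.

Jain and Krishnamurthy (2023), hereafter JK, prove that a threshold in $q$ is optimal over a finite horizon. In their Section 3.3 they carry this conclusion over to the infinite horizon, in the form

$$
\mathbb P(\texttt{learn}\mid y,q)=\begin{cases}0,& q<\phi_1,\\ p,&\phi_1\le q<\phi_2,\\ 1,&\phi_2\le q,\end{cases}\tag{1}
$$

with parameters that depend on the oracle and arrival states. Their policy gradient algorithm searches over a smoothed version of (1). How much can be gained by leaving this class, and is there a larger class that suffices?

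**Contributions:**

- Theorem 1 shows that (1) fails for a broad class of oracles, including the one in JK's experiments. On an interval of budgets, every optimal policy is more willing to learn with one pending update than with two in some oracle state.
- Theorem 2 is a lower bound. For every $k$, stationary policies with $k$ monotone pieces have no finite approximation ratio, even with four oracle states. The class (1) has one piece.
- Theorem 3 shows that, in one state of a fixed five-state oracle, the optimal action can be prescribed arbitrarily at all backlogs $2,3,4,\dots$. In particular, it need not be eventually monotone or eventually periodic.

| Result | Oracle | Conclusion in light traffic |
|---|---|---|
| Theorem 1 | Any monotone chain satisfying (4) | No optimal policy is nondecreasing, on an interval of budgets |
| Theorem 2 | Four states, depending on $\eta$ | Policies with $k$ pieces lose a factor $\Omega_k(1/\eta)$ |
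| Theorem 3 | Five states, fixed | Every pattern is uniquely optimal for some costs and budget |

*Table 1: Three limits on threshold structure in the infinite horizon problem.*

### 1.2 Motivation and Related Works

**Covert optimization:** Xu, Xu and Yang (2021) study how many queries are needed to hide a minimizer. JK instead ask when the learning queries should be posed, adapting an approach from transmission scheduling (Ngo and Krishnamurthy, 2010). Their later work establishes threshold structure under weaker conditions, for a finite horizon and convex queue costs (Jain and Krishnamurthy, 2024). Neither finite horizon theorem is affected by our results.

**Monotone control of queues:** Monotone policies are known to be optimal for Markov-modulated queues with convex holding costs (Kumar, Lewis and Topaloglu, 2013; Zhan, Tang and Wang, 2020). For unmodulated queues under the average cost criterion, a nondecreasing holding cost is enough (Stidham and Weber, 1989; George and Harrison, 2001). JK's problem has modulation together with a nondecreasing, nonconvex holding cost, so it lies between these two settings. The closest counterexamples we know are the numerical ones of Sayedana and Mahajan (2019), whose model has a controlled battery as a further state variable. Here the queue is the only controlled variable, and the loss is unbounded.

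**Irregular optimal policies:** Aperiodic sequences of optimal decisions go back to Bather (1973). Boldrin and Montrucchio (1986) realize arbitrary smooth dynamics as optimal policies of growth models. The closest construction to Theorem 3 is that of Piribauer and Baier (2024), who encode scaled-down linear recurrences in the values of one-counter Markov decision processes. We also encode a scaled-down recurrence, but ours is nonlinear. It also lives in an environment that is stochastically monotone and unaffected by the actions. The performance difference formula (Cao, 2007) and the itinerary argument for tent maps are standard tools.

### 1.3 Organization

Section 2 gives the model and two lemmas. Section 3 states and explains the theorems, and Section 4 works out JK's three-state oracle. All proofs are in the Appendix.

**Limitations:** The arrival rate is small in all three theorems, and the budget is chosen to suit the instance. Theorems 2 and 3 take every learning query to be successful. Theorem 3 concerns exact optimality, and its costs may be irrational. The queue is unbounded, as in JK's theory. Their simulations use a finite buffer with an overflow penalty, which we do not analyze.

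## 2 Constrained Markov Decision Process for Covert Optimization

The state is $s=(y,q,e)$. The oracle state $y\in\{1,\dots,W\}$ follows an irreducible transition matrix $P$ with stationary law $\pi$. The queue length is $q\ge0$. The arrival $e$ equals $M$ with probability $\delta\in(0,1)$ and $0$ otherwise, independently in each round.

The action is $u=1$ (`learn`) or $u=0$ (`obfuscate`), and we take $u=0$ when the queue is empty. A learning query succeeds with probability $g(y)$. The next queue length is $q+e-1$ after a success and $q+e$ otherwise. The assumptions are as follows.

(**M1**) The rows of $P$ increase in first-order stochastic dominance. Equivalently, $P$ maps monotone vectors to monotone vectors of the same direction.

(**M2**) The privacy cost is $u\,c(y)$, with $c\ge0$ nonincreasing. The success probability $g>0$ is nondecreasing.

(**M3**) The learning cost is $l(s,u)=(1-u)\mathbb 1(q>0)$.

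Assumption (M3) is JK's infinite horizon learning cost when it does not vary with $y$. Their experiments also use a constant learning cost.

A policy is stationary and may be randomized: $\nu(y,q,e)$ is the probability of learning. Let $C(\nu)$ and $L(\nu)$ be the upper limits of the expected average privacy and learning costs, starting from $q=e=0$. The constrained Markov decision process (CMDP) is

$$
\text{minimize } C(\nu)\quad\text{subject to}\quad L(\nu)\le\Lambda.\tag{2}
$$

JK impose the constraint from every initial state. This can only shrink the feasible set, and the policies we construct have the same averages from all initial states. All our instances satisfy their stability condition

$$
\delta M/g(1)<1-\Lambda.\tag{Q}
$$

**Definition 1. $k$-piece policy:** A policy has $k$ pieces if, for each $(y,e)$, the positive integers split into at most $k$ intervals on each of which $q\mapsto\nu(y,q,e)$ is monotone.

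A policy is *stable* if the states $(y,0,0)$ are positive recurrent. For such a policy, $\mathbb E_\nu$ and $\mathbb P_\nu$ refer to the stationary law of $(s,u)$ on that recurrent class.

**Lemma 1. (Stability)**

(i) Under (Q), every feasible policy is stable. Every stable policy satisfies $\mathbb E_\nu[u\,g(y)]=\delta M$.

(ii) Suppose that $\nu$ learns whenever $q>0$ and $y\in\mathcal G$, where $\sum_{y\in\mathcal G}\pi(y)g(y)>\delta M$. Then $\nu$ is stable and reaches its recurrent class almost surely from every state.

The next lemma measures the value of one update. Fix a deterministic policy $\nu^\circ$ as in Lemma 1(ii), and a bounded cost $\kappa(s,u)$ with average $K$. Start two copies of the system just after a round with oracle state $y$. The *upper* copy has queue length $x\ge1$ and the *lower* copy has $x-1$. Both use $\nu^\circ$ and share their oracle states, arrivals and success coins. Let $D(x,y)$ be the expected total excess of the upper copy's cost over the lower copy's, and put $D(0,y)=0$.

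**Lemma 2. (Performance difference)** Suppose that the excess is nonnegative in every round and that $D$ is bounded. Write $u^\circ=\nu^\circ(s)$. Then every stable policy satisfies

$$
K(\nu)-K(\nu^\circ)=\mathbb E_\nu\big[\kappa(s,u)-\kappa(s,u^\circ)+(u^\circ-u)\,g(y)\,D(q+e,y)\big].\tag{3}
$$

## 3 Structural Results

JK's finite horizon proof propagates convexity of the value function in $q$ from a convex terminal cost. In (2), the Lagrangian cost with multiplier $\lambda$ is

$$u\,(c(y)-\lambda)+\lambda\mathbb 1(q>0).$$

Its holding cost $\mathbb 1(q>0)$ is not convex, so the induction does not carry over. The following results show that the conclusion fails too. They do not contradict Sennott's (1993) mixture theorem, which JK quote as their Theorem 3 and which says nothing about thresholds.

### 3.1 Failure of the Threshold Structure

**Theorem 1. (The last update is the most valuable)** Assume (M1–3), $W\ge2$, and

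$$
P(W-1,W)<P(W,W),\qquad \frac{c(W)}{g(W)}<\frac{c(y)}{g(y)}\quad\text{for all }y<W.\tag{4}
$$

If $\delta M<g(1)\pi(W)$, then there is a nonempty open interval of budgets $\Lambda$ on which (Q) holds and (2) has an optimal policy. For these budgets, every optimal policy satisfies

$$\nu(y,1,0)>0=\nu(y,2,0)\quad\text{for some }y<W.$$

In particular, no policy of the form (1) is optimal.

To see why, consider a learner that normally waits for the best state. An extra update made from a long queue is felt only when the queue empties. At that moment the oracle is in its best state and tends to stay there, so little waiting is saved. An extra update that empties the queue in a poor state saves a long wait.

### 3.2 Lower Bound for Policies with Finitely Many Thresholds

**Theorem 2. (Unbounded loss)** For every $k\ge1$ there is $a_k>0$ with the following property. For every sufficiently small $\eta>0$, there is an instance satisfying (M1–3) and (Q), with

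$$W=4,\qquad M=2k+4,\qquad\delta=\eta^4,\qquad g\equiv1,\qquad c=(\eta^{-1},1,\eta^2,\eta^3),$$

and a feasible deterministic policy $\nu^\circ$, such that every feasible $k$-piece policy $\nu$ has

$$C(\nu)\ \ge\ \frac{a_k}{\eta}\,C(\nu^\circ)>0.$$

In this instance, cheap rounds nearly always arrive in pairs separated by long gaps. One paid update saves a whole gap when $q$ is odd, and very little when $q$ is even. Odd queue lengths are rare, so the policy $\nu^\circ$ that pays only at odd lengths is cheap. A policy with few pieces must either miss useful odd lengths or pay at the far more frequent even ones.

### 3.3 Every Pattern Can Be Optimal

For a set $S$ of positive integers, define the deterministic policy

$$
\nu_S(y,q,e)=1\iff q>0\ \text{ and }\ \big[\,y\ge3,\ \text{ or }\ y=2\text{ and }q+e\in S\,\big].
$$

**Theorem 3. (Universality)** There is a $5\times5$ transition matrix $P$ with positive rational entries that satisfies (M1) and has the following property. Let $g\equiv1$ and $M\ge1$, and let $\delta>0$ be sufficiently small in terms of $M$ alone. For every set $S$ of positive integers containing $1$, there are a positive, strictly decreasing cost $c$ and a budget $\Lambda$ satisfying (Q) for which $\nu_S$ is the unique optimal policy of (2).

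For example, the learner may have to learn in state $2$ exactly when the backlog $q+e$ is a perfect square.

The proof reads Bellman's equation as a recursion in the queue length. After rescaling, the recursion is close to the tent map $r\mapsto100(1-|r|)$, whose fold comes from the minimum over the two actions. The sign of $r$ gives the action, and this map realizes every sequence of signs.

## 4 Example: A Three-State Federated Oracle

JK model client participation by

$$
P=\begin{pmatrix}0.8&0.2&0\\0.3&0.5&0.2\\0&0.2&0.8\end{pmatrix},\qquad g=(0.1,\,0.43,\,0.95).
$$

Here $\pi=(3,2,2)/7$. Theorem 1 applies for every positive nonincreasing $c$ whenever $\delta M<1/35$.

Consider the policy that learns only in state $3$. As $\delta\to0$, equation (5) below gives

$$D(1,\cdot)=(316,221,50)/19,\qquad D(x,\cdot)=50/19\quad(x\ge2).$$

One extra learning query in state $2$, in a round without an arrival, therefore saves about $6.00$ units of learning cost when $q=1$. It saves only about $2.13$ when $q\ge2$. A nondecreasing policy cannot use the first opportunity without also using the second.

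## 5 Conclusion

The threshold structure of finite horizon covert optimization does not extend to the infinite horizon CMDP. The policy class (1) can be improved by an unbounded factor, and so can any class with a fixed number of monotone pieces. Stochastic monotonicity of the oracle allows arbitrary patterns in the optimal policy. A designer who wants to keep threshold search should consider a convex delay cost, such as the queue length itself. We leave open whether fewer oracle states suffice in Theorems 2 and 3, and how large the loss can be in heavy traffic.

## A Appendix: Proofs

### A.1 Proof of Lemma 1

(i) The states $(y,0,0)$ communicate under every policy. If they are not positive recurrent, their expected frequency tends to zero. So does the frequency of $q=0$, because $e$ is independent of the current queue length.

There are at most $\delta MN$ expected successes in $N$ rounds, and hence at most $\delta MN/g(1)$ expected learning queries. Thus $L(\nu)\ge1-\delta M/g(1)>\Lambda$, and the policy is infeasible.

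Under a stationary law, any function of the state with bounded increments has mean increment zero. This follows by truncating the function and using dominated convergence. Applying it to $q$ gives $\mathbb E_\nu[ug(y)]=\delta M$.

(ii) Let $\sigma_t$ indicate that $y_t\in\mathcal G$ and the success coin of round $t$ is favorable. The queue is pathwise dominated by the recursion $q_{t+1}=(q_t-\sigma_t)^++e_t$. Its stationary ergodic input satisfies $\mathbb E e_t<\mathbb E\sigma_t$. By Loynes (1962), this recursion is stable and empties a positive fraction of the time from any initial state. The dominated queue therefore does too. ∎

### A.2 Proof of Lemma 2

Let $V_n(s)$ be the expected $n$-round cost of $\nu^\circ$. Let $D_n$ be the $n$-round version of $D$, so that $D_n\uparrow D$. The action affects the next state $s'$ only through a possible success. Hence

$$
\mathbb E[V_n(s')\mid s,u]-\mathbb E[V_n(s')\mid s,u^\circ]=(u^\circ-u)g(y)D_n(q+e,y).
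$$

Use $V_{n+1}(s)=\kappa(s,u^\circ)+\mathbb E[V_n(s')\mid s,u^\circ]$ and stationarity under $\nu$ to obtain

$$
\mathbb E_\nu V_{n+1}-\mathbb E_\nu V_n=\mathbb E_\nu\big[\kappa(s,u^\circ)-(u^\circ-u)g(y)D_n(q+e,y)\big].
$$

Average over $n<N$ and let $N\to\infty$. The left side tends to $K(\nu^\circ)$ by Lemma 1(ii) and bounded convergence. Subtracting from $K(\nu)=\mathbb E_\nu\kappa(s,u)$ gives (3). ∎

### A.3 Proof of Theorem 1

Let $\nu^\circ$ learn exactly when $y=W$ and $q>0$. Lemma 1(ii) applies to it. Put $\Lambda_0=L(\nu^\circ)$ and $C_0=C(\nu^\circ)=\delta Mc(W)/g(W)$. Since $\Lambda_0\le1-\pi(W)$, condition (Q) holds for all $\Lambda\le\Lambda_0$.

**Step 1: The value of an update.** Take $\kappa=l$. The two copies differ by one until they merge. Their costs differ only when their queues are $(1,0)$, and then the excess is $\mathbb 1(y<W)$. From that configuration they merge within $W$ rounds with probability bounded away from zero. Thus $D$ is bounded.

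Write $d(y)=D(1,y)$. If $x\ge2$, the lower copy first empties in a round with oracle state $W$. Therefore $D(x,y)=d(W)$ for all $x\ge2$ and all $y$. Conditioning on the next round gives

$$
d=PF,\qquad F(y)=\begin{cases}1+(1-\delta)d(y)+\delta d(W),&y<W,\\(1-g(W))\,d(W),&y=W.\end{cases}\tag{5}
$$

The linear part of (5) is substochastic, and from every state it eventually loses mass through $W$. So $d$ is the limit of the iterates of (5) started from zero.

If an iterate is nonnegative and nonincreasing, then $F-\mathbb 1(\cdot<W)$ has the same two properties. By (M1), so does the next iterate. Passing to the limit and applying (M1) to $F-\mathbb 1(\cdot<W)$ gives

$$
d(y)-d(W)\ge P(W,W)-P(y,W)>0\qquad(y<W).\tag{6}
$$

**Step 2: A supporting line.** Set

$$A(x,y)=1+g(y)D(x,y),\qquad \hat c(y)=c(y)-c(W)g(y)/g(W).$$

By (4), $\hat c(y)>0$ for $y<W$. Lemmas 1 and 2 give, for every stable $\nu$,

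$$
\begin{aligned}
C(\nu)-C_0&=\mathbb E_\nu[u\,\hat c(y);\,y<W],\\
\Lambda_0-L(\nu)&=\mathbb E_\nu[uA(q+e,y);\,y<W]-\mathbb E_\nu[(1-u)A(q+e,y);\,y=W,\,q>0].
\end{aligned}
$$

Let $\alpha=\max_{y<W}A(1,y)/\hat c(y)$, attained at $y^*$. By (6), $A(x,y)<\alpha\hat c(y)$ whenever $x\ge2$ and $y<W$. Hence

$$
\Lambda_0-L(\nu)\le\alpha\,(C(\nu)-C_0).\tag{7}
$$

Equality forces the following property:

(∗) On its recurrent class, $\nu$ never learns when $y<W$ and $q+e\ge2$.

Let $\nu_\tau$ be $\nu^\circ$ modified to learn with probability $\tau$ at $(y^*,1,0)$. Each $\nu_\tau$ is stable and attains equality in (7).

**Step 3: Recurrence of the relevant states.** Suppose that a stable policy satisfies (∗). During a run of arrivals the queue never shrinks, and it grows in every round with $y<W$. So lengths of at least $3$ occur.

On its way back to zero, the queue steps down from $3$ to $2$ in a round with oracle state $W$. From there, take no arrivals and follow a shortest oracle path from $W$ to any given $y<W$. This shows that $(y,2,0)$ is recurrent. The same argument one level lower shows that $(y^*,1,0)$ is recurrent under each $\nu_\tau$.

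**Step 4: The interval of budgets.** Step 3 implies $\Lambda_1:=L(\nu_1)<\Lambda_0$. The expected cost and length of a cycle from $(y^*,1,0)$ are affine in $\tau$, so $L(\nu_\tau)$ is continuous in $\tau$.

For $\Lambda\in(\Lambda_1,\Lambda_0)$, choose $\tau$ with $L(\nu_\tau)=\Lambda$. By (7), $\nu_\tau$ is optimal, with cost $C_0+(\Lambda_0-\Lambda)/\alpha>C_0$. Every optimal $\nu$ then attains equality in (7), so it satisfies (∗). Step 3 gives $\nu(y,2,0)=0$ for all $y<W$. Finally, $C(\nu)>C_0$ requires $\nu(y,1,0)>0$ for some $y<W$. ∎

### A.4 Proof of Theorem 2

Throughout this proof, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $M$.

**The instance.** Let $J_t$ be independent, equal to $4$ with probability $\eta$, to $2$ with probability $\eta^2$, and to $1$ otherwise. Put

$$y_t=\max(J_t,3)\ \text{ if }y_{t-1}=4,\qquad y_t=J_t\ \text{ otherwise}.$$

Rows $1$ to $3$ of $P$ are $(1-\eta-\eta^2,\eta^2,0,\eta)$, and row $4$ is $(0,0,1-\eta,\eta)$. The chain is irreducible and satisfies (M1).

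For $q>0$, let $\nu^\circ$ learn if $y\ge3$, or if $y=2$ and $q$ is odd. It is stable because $\pi(4)=\eta>\delta M$. Set $\Lambda=L(\nu^\circ)$.

For a stable policy, write $B(\nu)=\mathbb P_\nu(q>0)=L(\nu)+\delta M$. Under $\nu^\circ$, each round with $q>0$ produces an update with conditional probability at least $\eta$. Thus $B(\nu^\circ)\le\delta M/\eta<1$. This gives (Q), and every feasible $\nu$ satisfies

$$
B(\nu)\le B(\nu^\circ)\le M\eta^3.\tag{8}
$$

**Step 1: $C(\nu^\circ)=O(\delta\eta^2)$.** Updates in states $3$ and $4$ cost at most $\delta M\eta^2$ per round. It remains to bound the rate of updates in state $2$.

Tasks arrive at a nonempty queue at rate $\delta B(\nu^\circ)$. Hence busy periods containing at least two tasks account for at most $2M\delta B(\nu^\circ)=O(\delta\eta^3)$ updates per round.

Now consider a busy period with a single task, arriving in round $0$. It ends by the $M$-th later round with $J=4$. It can include an update in state $2$ only if both of the following occur by then:

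- Some round after round $0$ has $J=2$.
- Either $y_0=4$, or two consecutive rounds have $J=4$.

Indeed, without the second event the updates come in pairs, and the queue is even whenever $y\le2$.

The stretches between successive occurrences of $J=4$ are independent, and are independent of $y_0$. Each stretch contains a $2$ with probability at most $\eta$ and is empty with probability $\eta$. It cannot do both. A union bound shows that the two events occur together with probability $O(\eta^2)$. Tasks arrive at rate $\delta$, independently of the oracle, which proves the claim.

**Step 2: The value of an update.** Take $\kappa=\mathbb 1(q>0)$. The gap between the two copies stays in $\{0,1,2\}$. This is because a gap of one changes by at most one, while copies with gap two act alike unless the lower one is empty. So $D$ counts the rounds in which only the lower copy is empty. We claim that

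$$
\begin{aligned}
&D(x,y)\le4/\eta&&\text{for all }x,y,\\
&D(x,y)\ge1/2&&\text{for }1\le x\le M\text{ and all }y,\\
&D(x,2)=O(1)&&\text{for even }x\le M,\\
&D(x,2)\ge1/(4\eta)&&\text{for odd }x\le M.
\end{aligned}\tag{9}
$$

Let $\bar D_n$ be the supremum of the expected count in $n$ rounds, over all starts with gap at most two. Nothing is counted until the lower copy is empty. From then on, wait for two rounds with $J=4$, which takes $2/\eta$ rounds on average. The copies have merged by then unless a task has arrived, and an arrival has probability at most $2\delta/\eta\le1/2$. Thus $\bar D_n\le2/\eta+\bar D_n/2$, which proves the first bound.

Call a round *irregular* if it has an arrival, has $J=2$, or has $J=4$ immediately after oracle state $4$. With probability $1-O(\eta)$, no round is irregular up to and including the one after the $M$-th occurrence of $J=4$. On that event the copies act alike until their queues are $(1,0)$, and the next round is counted. This proves the second bound.

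Now start after oracle state $2$. Until the first irregular round, updates come in pairs.

If $x$ is even, this regular evolution counts one round and then merges the copies. An irregular round intervenes with probability $O(\eta)$. From that round on, the expected count is at most $1+4/\eta$. This proves the third bound.

If $x$ is odd, the regular evolution reaches $(1,0)$ after a round with $y\ne4$. Every later round is counted until there is an arrival or $J\ne1$. The expected number of these rounds is at least $1/(2\eta)$. This proves the fourth bound.

**Step 3: A cheap feasible policy rarely deviates from $\nu^\circ$.** Let $\gamma>0$ be a small constant depending only on $M$. Suppose that $\nu$ is feasible and $C(\nu)\le\gamma\delta\eta$. Put $\Delta=(\gamma+\eta)\delta\eta$. By (3) and (8),

$$
\mathbb E_\nu[D(q+e,y);\,u^\circ=1,\,u=0]\le\mathbb E_\nu[D(q+e,y);\,u^\circ=0,\,u=1].\tag{10}
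$$

We split the right side into three parts and use (9).

- Since $\mathbb P_\nu(y=1,u=1)\le\eta C(\nu)$, oracle state $1$ contributes at most $4C(\nu)$.
- Oracle state $2$ with $q+e\le M$ has $e=0$ and $q$ even. It contributes $O(C(\nu))$.
- The function $(q-M)^+$ has mean increment zero, so $\mathbb P_\nu(u=1,\,q+e>M)\le M\delta B(\nu)$. By (8), these states contribute $O(\delta\eta^2)$.

Both sides of (10) are therefore $O(\Delta)$. Use the lower bounds in (9), and the fact that learning in state $1$ or $2$ costs at least one. We obtain

$$
\begin{aligned}
\mathbb P_\nu(u\ne u^\circ,\ 1\le q\le M,\ e=0)&=O(\Delta),\\
\mathbb P_\nu(s=(2,x,0),\,u=0)&=O(\eta\Delta)&&(x\le M\text{ odd}),\\
\mathbb P_\nu(s=(2,x,0),\,u=1)&\le\Delta&&(x\le M\text{ even}).
\end{aligned}\tag{11}
$$

**Step 4: These states are visited often enough.** For $1\le x\le M$, let $G(x)$ be the stationary probability under $\nu$ that a round has $y\ne4$ and ends with queue length $x$. Let $I(x)$ be the part of $G(x)$ coming from states other than $(1,x,0)$. Then

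$$
\mathbb P_\nu(s=(2,x,0))=\eta^2(1-\delta)G(x),\tag{12}
$$

and

$$
G(x)\ge I(x)+(1-\eta-\eta^2)(1-\delta)G(x)-\mathbb P_\nu(y=1,u=1).
$$

The last inequality gives

$$
2\eta\,G(x)\ge I(x)-\eta\Delta.\tag{13}
$$

Arrivals at an empty queue give $I(M)\ge\delta(1-B(\nu)-\eta)\ge\delta/2$.

After a round counted in $G(x)$, the oracle path $(4,3)$ with no arrivals has probability at least $\eta/2$. The path $(4,4,3)$ with no arrivals has probability at least $\eta^2/2$. Along these paths, $\nu^\circ$ removes two and three updates respectively. The first bound in (11) controls deviations from $\nu^\circ$, so

$$
\begin{aligned}
I(x-2)&\ge\tfrac12\eta\,G(x)-O(\Delta)&&(x\ge3),\\
I(x-3)&\ge\tfrac12\eta^2G(x)-O(\Delta)&&(x\ge4).
\end{aligned}
$$

Take $\gamma$ and $\eta$ sufficiently small. Downward induction with (13) gives $G(x)=\Omega(\delta/\eta)$ for even $x\in[2,M]$. The second inequality and (13) then give $G(x)=\Omega(\delta)$ for odd $x\le M-3$.

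Dividing (11) by (12), we find

$$
\begin{aligned}
\nu(2,x,0)&=O(\gamma+\eta)&&\text{for even }x\in[2,M],\\
1-\nu(2,x,0)&=O(\gamma+\eta)&&\text{for odd }x\le M-3.
\end{aligned}
$$

For small $\gamma$ and $\eta$, the values $\nu(2,x,0)$ thus alternate strictly above and below $1/2$ on $x=1,\dots,2k+2$. An interval of monotonicity contains at most two of these points, so $\nu$ does not have $k$ pieces.

Every feasible $k$-piece policy therefore has $C(\nu)>\gamma\delta\eta$. Step 1 and the bound $C(\nu^\circ)\ge\delta M\eta^3>0$ complete the proof. ∎

### A.5 Proof of Theorem 3

**The oracle.** For $v\in\mathbb R^5$, define $\bar v=(v_2+v_3+v_4+v_5)/4$ and

$$
\xi_1(v)=\frac{v_3+v_4+v_5-3v_2}{6},\qquad\xi_2(v)=v_5-v_4,\qquad\xi_3(v)=v_4-v_3,
$$

$$
\ell(v)=\xi_3(v)+\xi_2(v)-2\xi_1(v)=v_2-\tfrac43v_3-\tfrac13v_4+\tfrac23v_5.
$$

The vectors $\varphi=(0,0,5,5,8)/3$ and $\psi=(0,0,-2,1,1)/3$ satisfy $\xi(\varphi)=(1,1,0)$ and $\xi(\psi)=(0,0,1)$. With $\varepsilon=1/100$, define $P$ by

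$$
(Pv)_i=\Big(1-\frac i6\Big)v_1+\frac i6\,\bar v+\varepsilon\varphi_i\,\ell(v)+\varepsilon^2\psi_i\,\xi_3(v).\tag{14}
$$

The rows sum to one, and $P(i,1)=1-i/6$. For $j\ge2$, we have $P(1,j)=1/24$ and

$$P(i+1,j)-P(i,j)\ge\tfrac1{24}-\tfrac53\cdot\tfrac43\,\varepsilon-\varepsilon^2>0.$$

So $P$ is positive and satisfies (M1). Every row gives mass at least $1/8$ to $\{3,4,5\}$.

**Step 1: Bellman's equation as a dynamical system.** Given $h_0=v$, consider the following equations for vectors $h_q\in\mathbb R^5$, $q\ge1$:

$$
\begin{aligned}
h_q&=P\big[(1-\delta)z_q+\delta z_{q+M}\big],\\
z_q&=\big(h_q(1),\ \min\{h_{q-1}(2),h_q(2)\},\ h_{q-1}(3),\ h_{q-1}(4),\ h_{q-1}(5)\big).
\end{aligned}\tag{15}
$$

Use the norm $\sup_{q\ge1}2^{-q}\|h_q\|_\infty$. The last three coordinates of $z_q$ refer to level $q-1$ and receive mass at least $1/8$. Hence the right side of (15) has Lipschitz constant at most $(1-\delta+\delta2^M)\cdot\frac{15}{16}$. It is a uniform contraction for $0\le\delta\le2^{-M}/32$.

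There is therefore a unique solution of finite norm, jointly continuous in $(\delta,v)$. All its entries at levels $q\ge1$ lie between $\min_{j\ge2}v_j$ and $\max_{j\ge2}v_j$, because the contraction preserves this property.

Write $\Phi_\delta(v)=h_1$. Uniqueness gives $h_q=\Phi_\delta^q(v)$. It also shows that $\Phi_\delta$ ignores $v_1$, commutes with adding constants, and is positively homogeneous.

We can compute $\Phi_0$ exactly. Write $z=z_1$. The first row of (14) gives $h_1(1)=\bar z$, and then

$$
\Phi_0(v)=\bar z\,\mathbf 1+\varepsilon\,\ell(z)\varphi+\varepsilon^2\xi_3(z)\psi.\tag{16}
$$

In particular, $h_1(2)=\bar z$. Solving $z(2)=\min\{v_2,\bar z\}$ gives $z(2)=\min\{v_2,(v_3+v_4+v_5)/3\}$. Thus $\xi(z)=(\xi_1^+,\xi_2,\xi_3)$, where $\xi=\xi(v)$. It follows that

$$
\xi(\Phi_0v)=\big(\varepsilon\zeta,\ \varepsilon\zeta,\ \varepsilon^2\xi_3\big),\qquad\zeta=\xi_3+\xi_2-2\xi_1^+,\tag{17}
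$$

and that $(\Phi_0v)(2)-v_2$ has the sign of $\xi_1$.

**Step 2: The tent map.** Let

$$\mathcal K=\{v:\ \xi_3>0,\ |\xi_1-\xi_2|\le\xi_3/10\},\qquad r(v)=\xi_2/\xi_3.$$

By (17), every $v\in\mathcal K$ satisfies

$$\big|r(\Phi_0v)-100(1-|r(v)|)\big|\le20,$$

and $\Phi_0v$ lies in the interior of $\mathcal K$.

The part of $\mathcal K$ with $1/2\le|r|\le3/2$ is compact after the normalization $\xi_3=1$, $v_1=v_2=0$. By continuity, the following holds for all sufficiently small $\delta$.

(**H**) If $v\in\mathcal K$ and $1/2\le|r(v)|\le3/2$, then $\Phi_\delta v\in\mathcal K$, and $(\Phi_\delta v)(2)-v_2$ has the sign of $r(v)$. Moreover, $r(\Phi_\delta v)>3/2$ if $|r(v)|=1/2$, and $r(\Phi_\delta v)<-3/2$ if $|r(v)|=3/2$.

**Step 3: Choosing the orbit.** For $\theta\in[-1,1]$, put

$$w=\big(0,\ 1,\ \tfrac{13}3-\theta,\ \tfrac{23}3,\ 11+\theta\big).$$

Then $\bar w=6$, $\ell(w)=2\theta$ and $\xi_3(w)=\frac{10}3+\theta$. Start the recursion from

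$$
h_0=Pw=(1,2,3,4,5)+2\varepsilon\theta\,\varphi+\varepsilon^2\big(\tfrac{10}3+\theta\big)\psi.
$$

We have $\xi(h_0)=\big(1+2\varepsilon\theta,\ 1+2\varepsilon\theta,\ 1+\varepsilon^2(\frac{10}3+\theta)\big)$. So (H) applies to $h_0$, with $r(h_0)>0$. By (17),

$$
r(\Phi_0h_0)=\frac{\varepsilon(\frac{10}3+\theta)-2\theta}{1+\varepsilon^2(\frac{10}3+\theta)}.
$$

This exceeds $3/2$ at $\theta=-1$ and is below $-3/2$ at $\theta=1$. The same holds for $r(\Phi_\delta h_0)$ when $\delta$ is small.

We construct nested closed intervals $I_1=[-1,1]\supseteq I_2\supseteq\cdots$. The induction hypothesis is that $h_n\in\mathcal K$ throughout $I_n$, and that $r(h_n)$ takes values both above $3/2$ and below $-3/2$ there. It holds for $n=1$.

Given $I_n$, continuity provides a closed subinterval $I_{n+1}$ that $\theta\mapsto r(h_n)$ maps onto $[1/2,3/2]$ if $n+1\in S$, and onto $[-3/2,-1/2]$ otherwise. Property (H) gives the induction hypothesis for $n+1$.

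Fix $\theta\in\bigcap_nI_n$. By (H), for every $x\ge1$,

$$
h_x(2)-h_{x-1}(2)\ \text{ is positive if }x\in S\text{ and negative if }x\notin S.\tag{18}
$$

We also need two numerical bounds, which hold uniformly in $\theta$. The formula for $h_0$ gives $|h_0(y)-y|\le0.06$. By (16), all entries of $\Phi_0h_0$ are within $0.04$ of $3.5$. For small $\delta$, the range property from Step 1 therefore gives

$$
3.4\le h_q(y)\le3.6\qquad(q\ge1).\tag{19}
$$

**Step 4: Choosing the costs.** The vector $\chi=(0,9,1,1,-11)$ satisfies $P\chi=0$, by (14). Define

$$
\beta=(1-\delta)h_0+\delta h_M-w+\rho\chi,
$$

where $\rho$ is chosen so that $\beta(1)=\beta(2)$. Since $h_0(2)-h_0(1)=w_2-w_1$, we have $\rho=O(\delta)$. By construction,

$$
h_0=P\big[(1-\delta)h_0+\delta h_M-\beta\big].\tag{20}
$$

For small $\delta$, the vector $\beta$ is within $0.1$ in every coordinate of

$$\big(1,\ 1,\ -\tfrac43+\theta,\ -\tfrac{11}3,\ -6-\theta\big).$$

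Set $\lambda=\beta(1)=\beta(2)>0$, and choose

$$c(1)=20,\qquad c(y)=8+\beta(y)\quad(y\ge2).$$

This cost is positive and strictly decreasing. Also $\lambda-\beta(y)\ge y-2$ for $y\ge3$. None of the smallness conditions on $\delta$ depends on $S$.

The policy $\nu_S$ is stable by Lemma 1(ii), since $\delta M<1/8$. Its chain is irreducible: $P$ is positive, arrivals in state $1$ raise the queue, and state $5$ without an arrival lowers it by one. Set $\Lambda=L(\nu_S)$. Then $\Lambda+\delta M=\mathbb P_{\nu_S}(q>0)<1$, which is (Q).

**Step 5: Verification.** Define the bounded function

$$
V(y,q,e)=\begin{cases}z_{q+e}(y),&q\ge1,\\h_e(y)-\beta(y),&q=0.\end{cases}
$$

Equations (15) and (20) say that $\mathbb E[V(s')\mid s,u]=h_{q+e-u}(y)$. Consider the Bellman residual

$$
R(s,u)=u\,(c(y)-8)+\lambda\,l(s,u)-\beta(y)+h_{q+e-u}(y)-V(s).
$$

It vanishes when $q=0$. For $q\ge1$, put $x=q+e$ and use (19) and the bound on $h_0$.

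- If $y=1$, then $R(s,0)=0$ and $R(s,1)=12-\lambda+h_{x-1}(1)-h_x(1)>0$.
- If $y=2$, then $R(s,u)=h_{x-u}(2)-\min\{h_{x-1}(2),h_x(2)\}$. By (18), this is zero for the action of $\nu_S$ and positive for the other action.
- If $y\ge3$, then $R(s,1)=0$ and
$$R(s,0)=\lambda-\beta(y)+h_x(y)-h_{x-1}(y)\ge(y-2)+3.4-\max\{3.6,\ y+0.06\}>0.$$

So $R\ge0$, with equality exactly at the actions of $\nu_S$.

For a stable policy, the terms involving $V$ cancel in stationarity, and $\mathbb E_\nu u=\delta M$. Hence

$$
\mathbb E_\nu R=C(\nu)-8\delta M+\lambda L(\nu)-\sum_y\pi(y)\beta(y).
$$

Every feasible policy is stable by Lemma 1. Subtracting the same identity for $\nu_S$ gives

$$
C(\nu)-C(\nu_S)=\mathbb E_\nu R+\lambda\,(\Lambda-L(\nu))\ge0.
$$

Thus $\nu_S$ is optimal. If equality holds, then $\nu$ agrees with $\nu_S$ on its recurrent class. That class is then closed under $\nu_S$, so by irreducibility it is the whole state space. Therefore $\nu=\nu_S$. ∎
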